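\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\proj}{\mathop{\bf proj}\nolimits}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ez}{\epsilon_0}

\begin{document}
\title{Feasibility Polishing without Dual Resets:\\ Lower Bounds and a Cycling Example for Fixed-Step PDLP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feasibility polishing is the technique by which the linear programming (LP) solver PDLP turns an approximately optimal point into an almost exactly feasible one. Its known linear rate, which depends only on the constraint matrix, is proved for a method that sets the dual iterate to zero at every restart. The solver instead keeps the dual iterate and updates the primal weight. We show that the guarantee does not survive these changes. All results assume exact arithmetic, PDLP's default restart constants, and a fixed step size $\alpha/\|A\|_2$ with $0.8\le\alpha<1$.

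Fix the matrix, the primal weight and a relative gap tolerance. Suppose the data and a solution have size at most $R$, and the optimal value has order $R^2$. We prove that polishing from the latest restart point lowers the worst-case number of iterations to reach violation $\epsilon$ from $\Theta(R/\epsilon)$ to $\Theta(\sqrt{R/\epsilon})$. With dual resets, $O(\log(R/\epsilon))$ iterations suffice.

With primal weight updates, even the quadratic speed-up can be lost. We construct a feasible system with two constraints and four bounded variables on which polishing cycles forever and never approaches feasibility. The example is finely tuned. It allows for PDLP's preconditioning, its default weight smoothing and safeguard, and any restart check interval from 1 to 64.
\end{abstract}

\section{Introduction}

Users of linear programming often accept a small optimality gap, but they rarely accept violated constraints. Applegate et al.\ \cite{pdlp} designed \emph{feasibility polishing} around this preference. Their solver PDLP is a restarted primal-dual hybrid gradient (PDHG) method. From time to time it pauses, drops the objective, and runs again from the current primal point with a zero dual vector. It then treats the dual in the same way. On their eleven large instances, polishing raises the number solved from two to eight.

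The explanation offered for this success is \cite[Theorem 1]{pdlp}. On a feasibility problem, a restarted PDHG method converges linearly to a nearby feasible point, at a rate that does not depend on the right-hand side. The method analyzed there \cite[Algorithm 5]{pdlp} returns the dual iterate to zero at \emph{every} restart. The procedure used by the solver \cite[Algorithm 4]{pdlp} does so once and then calls ordinary PDLP, which carries the dual iterate across restarts and adapts the primal weight.

This paper asks how far the theorem can be extended toward that procedure. We keep the step size fixed, as the theorem does. Our contributions are:
\begin{enumerate}
\item A lower bound of order $1/\epsilon$ for a polishing run on one equation in one variable, with matrix $A=[1]$ (Lemma~\ref{lem:stall}). So there is no linear rate that depends only on the matrix.
\item The worst-case order of the whole procedure when the weight is fixed (Theorem~\ref{thm:sqrt}). Polishing gives exactly a quadratic speed-up. The upper bound starts polishing at the latest restart point. The lower bound also covers the running average used in \cite{pdlp}.
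\item A feasibility problem on which polishing with weight updates stays infeasible forever (Theorem~\ref{thm:cycle}). With the default parameters and a restart check at every iteration, this happens on an open set of data. Consequently, the whole procedure can be as slow, in its dependence on $R$, as PDLP without polishing (Corollary~\ref{cor:linear}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Worst-case iterations \\
\midrule
No polishing, fixed weight & $\Theta(R/\epsilon)$ \\
Polishing with dual resets, fixed weight & $O(\log (R/\epsilon))$ \\
Polishing without dual resets, fixed weight & $\Theta(\sqrt{R/\epsilon})$ \\
Polishing without dual resets, updated weight & $\Omega(R)$ for fixed small $\epsilon$ \\
\bottomrule
\end{tabular}
\caption{Bounds for instances of size $R$, as defined in Section~\ref{sec:prelim}. Upper bounds hold for each fixed matrix, and lower bounds for a particular fixed matrix. The first two rows follow from known arguments. The last two are new.}
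\end{table}

We make no claim about PDLP's adaptive step size, and we report no numerical experiments. The one-variable example needs no tuning. The cycling example has large coordinates and relies on a precise cancellation, so we do not claim that it survives rounding.

\paragraph{Outline}
Section~\ref{sec:prelim} defines the algorithms. Section~\ref{sec:fixed} proves the square-root bounds. Section~\ref{sec:cycle} constructs the cycle.

\subsection{Related literature}

\paragraph{Restarts and polishing.}
PDLP was introduced in \cite{neurips}, and its restarts rest on the analysis in \cite{restarts}. Polishing was added in \cite{pdlp} and has since been used on GPU clusters \cite{deza}. Step sizes that stay fixed between restarts are also used in practice \cite{cupdlpx}. Our upper bounds combine the estimates of \cite{restarts} with the Hoffman-bound argument of \cite[Appendix C]{pdlp}.

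\paragraph{Slow phases of PDHG.}
PDHG is known to be slow near degeneracy \cite{geometry}, even when the matrix is well conditioned \cite[Table 1]{hinder}. Kang and Yang \cite{kang} study slow regions, including ones where the primal iterate rests while the dual iterate drifts. In control theory the corresponding effect is called integrator windup \cite{astrom}. Lemma~\ref{lem:stall} uses this known mechanism. Its point is that a zero objective and a zero initial dual vector do not prevent it.

\paragraph{Adaptive weights.}
Convergence under changing weights has been proved when the changes diminish \cite{goldstein}, when they are small relative to the decrease in the residual \cite{fercoq}, and, for a related method, when restarts pass a test in a fixed metric \cite{papc}. PDLP imposes none of these conditions. We know of no earlier example in which its weight update prevents a polishing run from reaching feasibility.

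\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Vector norms are Euclidean. We write $z=(x,y)$ and $\|z\|_\omega^2=\omega\|x\|^2+\|y\|^2/\omega$. The positive and negative parts of $y$ are $y^+,y^-\ge0$.

\paragraph{Linear programming.}
We minimize $c^\T x$ subject to $\ell_c\le Ax\le u_c$ and $x\in\cX=[\ell_v,u_v]$. The Lagrangian is
\[
\Lag(x,y)=c^\T x-y^\T Ax+\ell_c^\T y^+-u_c^\T y^-,
\]
and $\cY$ is the set of $y$ for which it is finite. Let $g$ be the projection of $c-A^\T y$ onto the cone where $\ell_v^\T g^+-u_v^\T g^-$ is finite. The dual objective is
\[
D(y)=\ell_c^\T y^+-u_c^\T y^-+\ell_v^\T g^+-u_v^\T g^-.
\]
The \emph{primal violation} is the distance from $Ax$ to $[\ell_c,u_c]$, and the \emph{dual violation} is $\|c-A^\T y-g\|$. The solver terminates when both are at most $\epsilon$ and $|c^\T x-D(y)|\le\epsilon_{\rm rel}(|c^\T x|+|D(y)|)$.

Fix $\nu>0$. An instance has \emph{size $R$} if the entries of $c$, the finite bounds, and the entries of some optimal primal-dual pair are at most $R$ in absolute value, and the optimal value is at least $\nu R^2$ in absolute value. The last condition keeps the relative gap meaningful.

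\paragraph{PDLP with a fixed step size.}
Let $\eta=\alpha/\|A\|_2$ with $\alpha\in[0.8,1)$. With primal weight $\omega$, one iteration is
\[
x'=\proj_{\cX}\Big(x-\frac{\eta}{\omega}(c-A^\T y)\Big),\qquad
y'=\mathop{\rm argmax}_{\hat y\in\cY}\Big\{\Lag(2x'-x,\hat y)-\frac{\|\hat y-y\|^2}{2\eta\omega}\Big\}.
\]
An \emph{epoch} consists of the iterations between two restarts. The normalized duality gap with radius $\varrho$ is
\[
\rho_\varrho(z)=\frac1\varrho\max\big\{\Lag(x,\hat y)-\Lag(\hat x,y):\ \hat z\in\cX\times\cY,\ \|\hat z-z\|_\omega\le\varrho\big\},
\]
with the limit taken when $\varrho=0$. The \emph{gap} of a point is $\rho_\varrho$ with $\varrho$ its distance from the start of the epoch. The \emph{reference} of an epoch is $\rho_\varrho$ at its starting point, with $\varrho$ the distance from the preceding starting point. Both use the current weight.

The \emph{candidate} is the current iterate if its gap is smaller than that of the average of the epoch's iterates. Otherwise it is the average. Let $k$ count all iterations and $t$ those of the current epoch. A \emph{check} occurs when $k$ is a multiple of $K$. The pseudocode in \cite{pdlp} has $K=1$ and the implementation has $K=64$. PDLP restarts at the candidate:
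\begin{itemize}
\item[(i)] at a check, if the candidate's gap is at most $0.1$ times the reference;
\item[(ii)] at a check, if that gap is at most $0.9$ times the reference and has increased;
\item[(iii)] at any iteration with $t\ge k/2$.
\end{itemize}
In (ii), the increase may be measured from the previous iteration or from the previous check of the epoch. By (iii), restarts always occur at $k=1$ and $k=2$, and the next occurs at $k=3$ or $k=4$.

Let $\Delta_x,\Delta_y$ be the primal and dual distances between consecutive starting points. If both lie in $(\ez,1/\ez)$, the weight becomes
\begin{equation}\label{eq:weight}
\omega^{1-\theta}(\Delta_y/\Delta_x)^{\theta}.
\end{equation}
Otherwise it is unchanged. Here $\theta\in[0,1]$, and $\theta=0$ gives a fixed weight. The defaults are $\theta=1/2$ and $\ez=10^{-10}$. The main run starts at $(\proj_\cX(0),0)$. Its default initial weight is $\|c\|/\|b\|$, where $b_i$ is the largest absolute value of a finite bound on row $i$.

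\paragraph{Feasibility polishing.}
At iterations $k=100,200,400,\dots$ of the main run, the procedure takes a point $(x,y)$. This is the running average in \cite{pdlp}, and we also allow the latest restart point. If the point meets the relative gap tolerance, PDLP is run from $(x,0)$ with $c$ replaced by zero. If that run reaches primal violation $\epsilon$, PDLP is run from $(0,y)$ with all finite bounds replaced by zero, until the dual violation is at most $\epsilon$.

Each of these runs inherits the weight, has its own counters, and is allowed $k/8$ iterations. The main run resumes unless the resulting pair meets the termination criteria. In every run, the iterate and the average are tested at each check and each restart.

\paragraph{Known facts.}
Suppose the weight is fixed, and let $d$ be the distance from the initial point to the set of saddle points. The constants below depend only on $A$, $\alpha$ and $\omega$.
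\begin{itemize}
\item[(F1)] All iterates and averages lie within $O(d)$ of the initial point. This holds because the distance to a saddle point in the PDHG norm is convex and does not increase in an iteration \cite{cp,restarts}.
\item[(F2)] After $t$ iterations of an epoch, the average has gap at most $C_0d/t$ \cite{cp,restarts}.
\item[(F3)] The function $\varrho\mapsto\rho_\varrho(z)$ is nonincreasing, by concavity. Both violations at $z$ are $O(\rho_\varrho(z))$, as one sees by moving $\hat y$ or $\hat x$ in the direction given by the violation.
\item[(F4)] The distance from $x\in\cX$ to the primal feasible set is at most a constant times the primal violation, and likewise for the dual. The constant does not depend on $c$ or the bounds \cite{hoffman}.
\end{itemize}

\section{A quadratic speed-up with a fixed weight}\label{sec:fixed}

A polishing run can overshoot the feasible set and come to rest at a variable bound. The dual iterate that it has built up then holds it there.

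\begin{lemma}\label{lem:stall}
Consider the feasibility problem $x=b$, $x\in[b-p,b+q]$, where $0<q\le(1-\alpha^2)p/8$. Start PDLP at $(b-p,0)$, with any $K$, $\theta$, $\ez$ and initial weight. Then every iterate and average in the first $(1-\alpha^2)p/(2q)$ iterations has violation at least $q$.
\end{lemma}

\begin{proof}
Write $r=b-x$ and $v=y/(\alpha\omega)$. An iteration is $x'=\proj_\cX(x+\alpha^2v)$, $v'=v+2r'-r$. A weight update multiplies $v$ by $(\Delta_x/(\alpha\Delta_v))^\theta$, where $\Delta_v$ is the absolute change of $v$ over the epoch. Put $e=(1-\alpha^2)p$, so that $q\le e/8$.

The first iteration gives $r=v=p$ and $\Delta_x=0$. The second gives $r=e$ and $v=2e$, with $\Delta_x/(\alpha\Delta_v)=\alpha/(2\alpha^2-1)\ge1$. So $v\ge2e$ after the second restart. Since $(2\alpha^2-1)e\ge q$, the third iteration reaches $x=b+q$.

At the restart at $k=3$ or $4$ we have $x=b+q$, $v\ge e-3q$, $\Delta_x=e+q$ and $\Delta_v\le e+3q$. After the weight update, therefore, $v\ge\frac9{11}\cdot\frac58e>e/2$.

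From then on, $x$ stays at $b+q$ as long as $v\ge0$. The weight does not change, because $\Delta_x=0$. Each iteration lowers $v$ by $q$, and a restart cannot lower it.
\end{proof}

The next lemma shows that, with a fixed weight, no run is slower than this by more than a constant factor.

\begin{lemma}\label{lem:rate}
Suppose the weight is fixed, and let $d$ be as in (F1). After $k\ge1$ iterations, the reference of the current epoch is at most $10(K+10)C_0d/k$.
\end{lemma}

\begin{proof}
Let epoch $n\ge1$ begin after $k_n$ iterations, with reference $\mu_n$ and length $t_n$. The candidate's gap is at most that of the average, so (F2) gives $\mu_{n+1}\le C_0d/t_n$. In the same way, $\mu_n\le C_0d$. By (F2) and (i), $t_n\le K+10C_0d/\mu_n$. Hence $t_n\mu_n\le B:=(K+10)C_0d$.

If epoch $n$ ends by (iii), then $k_{n+1}\mu_{n+1}\le2t_n\mu_{n+1}\le 2C_0d$. Otherwise $k_{n+1}\mu_{n+1}\le0.9(k_n\mu_n+B)$. Since $k_1=1$, induction gives $k_n\mu_n\le9B$. Thus $k\mu_n\le10B$ throughout epoch $n$.
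\end{proof}

By \emph{polishing with dual resets} we mean the following variant of \cite[Algorithm 5]{pdlp}. The primal run restarts at $(\bar x,0)$ as soon as the average $\bar x$ has at most half the violation of the epoch's starting point. The dual run is symmetric.

\begin{theorem}\label{thm:sqrt}
Fix $A$, $\alpha$, $K$, $\nu$, $\epsilon_{\rm rel}>0$ and a constant weight $\omega$. Let polishing start from the latest restart point. On instances of size $R$, the total number of iterations before termination is
\begin{itemize}
\item[(a)] $O(1+R/\epsilon)$ without polishing;
\item[(b)] $O(1+\sqrt{R/\epsilon})$ with polishing;
\item[(c)] $O(\log(2+R/\epsilon))$ with polishing and dual resets.
\end{itemize}
For $A=[1]$, $\nu=1/4$ and initial weight $1$, the orders in (a) and (b) are attained as $R/\epsilon\to\infty$. These lower bounds also hold with weight updates, and when polishing starts from the running average.
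\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $z=(x,y)$ be the latest restart point after $k$ main iterations. By Lemma~\ref{lem:rate} and (F3), both of its violations are $O(R/k)$.

To bound the objective error, take $\hat y=0$. Let $\hat x_j$ be the lower bound of $x_j$ if $g_j>0$, its upper bound if $g_j<0$, and $x_j$ otherwise. Then $\|\hat z-z\|=O(R)$ and
\[
\Lag(x,\hat y)-\Lag(\hat x,y)=c^\T x-D(y)-(c-A^\T y-g)^\T\hat x .
\]
The radius in the reference is $O(R)$ by (F1), so (F3) gives $c^\T x-D(y)\le O(R^2/k)$. Let $P^\star$ be the optimal value. Weak duality against an optimal pair gives $c^\T x\ge P^\star-O(R^2/k)$ and $D(y)\le P^\star+O(R^2/k)$. Both objectives are therefore within $O(R^2/k)$ of $P^\star$, and the relative gap test holds once $k$ exceeds a constant. This proves (a).

Every feasible $x_F$ gives a saddle point $(x_F,0)$ of the primal feasibility problem, and similarly for the dual. By (F4), each polishing run starts at distance $d=O(R/k)$ from a saddle point. By (F1) it moves $O(d)$, which changes the corresponding objective by $O(R^2/k)$. By Lemma~\ref{lem:rate} and (F3), it reaches violation $\epsilon$ in $O(1+R/(k\epsilon))$ iterations. This fits in the budget $k/8$ once $k$ exceeds a constant times $1+\sqrt{R/\epsilon}$. All attempts up to that point cost $O(k)$ in total, which proves (b).

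With dual resets, (F2)--(F4) show that the violation halves every $O(1)$ iterations. The movements in successive epochs are bounded by a geometric series with sum $O(R/k)$. This proves (c).

\emph{Lower bounds.} For $0<p,q\le R$, consider
\[
\text{minimize } Rx\quad\text{subject to}\quad x=R,\quad x\in[R-p,R+q].
\]
The solution is $x=y=R$, the instance has size $2R$, and the default initial weight is $1$. The main run stays at $x=R-p$ while $y\le R$. During this time the weight does not change, and $y$ rises by at most $\alpha p$ per iteration. So the violation is $p$ for at least $R/p$ iterations. Taking $p=2\epsilon$ shows that (a) is tight.

For (b), take $p=\sqrt{R\epsilon}$ and $q=2\epsilon$. Every attempt with $k\le\sqrt{R/\epsilon}$ starts from $x=R-p$. For large $R/\epsilon$, Lemma~\ref{lem:stall} shows that such an attempt fails if $k/8\le(1-\alpha^2)\sqrt{R/\epsilon}/4$. The procedure therefore needs at least $2(1-\alpha^2)\sqrt{R/\epsilon}$ iterations.
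\end{proof}

\section{Cycling with primal weight updates}\label{sec:cycle}

On a feasibility problem, the primal step depends on the dual iterate only through $y/\omega$. Lowering $\omega$ thus amplifies whatever dual iterate is kept at a restart. In our example, $y$ ends one epoch almost where it began. The weight collapses, and the next iteration throws $x$ across the entire feasible set. The weight recovers as $y$ returns to zero, and the same events then occur in the opposite direction.

\paragraph{The instance.}
Throughout this section, $\theta\in(0,1/2]$. Set
\[
T=K\lceil3/K\rceil,\qquad
\sigma=\begin{cases}1/8&T=3,\\ \min\{1/50,\ 1.22/(T-3)\}&T>3,\end{cases}
\qquad \bar s=\sigma^2/4 .
\]
Then $\sigma T\le1.28$. Let $t^\star$ be the least multiple of $K$ that is at least $16.1\sigma^{-4}$, and put $G=10t^\star+5$. Thus $161\le\sigma^4G\le162$. The feasibility problem is
\begin{equation}\label{eq:instance}
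1\le s^\T\xi\le10,\qquad 0\le\xi\le u .
\end{equation}
The positive vectors $s,u\in\R^4$ and a number $\gamma\in(0,G^{-2}]$ will be chosen so that
\[
s^\T u=11,\qquad \|s\|^2=\tfrac12-\gamma,\qquad s_2^2+s_3^2+s_4^2=\sigma^2,\qquad s_3^2+s_4^2=\bar s^2 .
\]
PDLP sees the variables $x=\xi/\ez$ and the row $s^\T/\eta$. In the proof of Theorem~\ref{thm:cycle} we add an inactive row that makes this consistent with preconditioning and with $\eta=\alpha/\|A\|_2$.

Write $v=\ez y/\omega$ and $r=1-s^\T\xi$. With $w=v+2r'-r$, an iteration becomes
\begin{equation}\label{eq:step}
\xi'=\proj_{[0,u]}(\xi+sv),\qquad v'=\max\{w,0\}+\min\{w+9,0\}.
\end{equation}
The weight update takes place exactly when $\Delta_\xi$ and $\omega\Delta_v$ both lie in $(\ez^2,1)$. It multiplies $v$, and divides $\omega$, by $(\Delta_\xi/\Delta_v)^\theta$. The algorithm commutes with the reflection $(\xi,v)\mapsto(u-\xi,-v)$.

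\paragraph{Gap estimates.}
Up to a factor that is common to a whole epoch, gaps are computed in the Euclidean norm of $(\xi,v)$ from the Lagrangian $vr+9\min\{v,0\}$. Let $d_j=u_j-\xi_j$ and let $\varrho$ be the radius. If $v,r\ge0$, the definition gives
\begin{align}
&\gap\ge r, &&\gap^2\ge r^2+s_j^2v^2\quad\text{if } d_j\ge\varrho, \label{eq:low}\\
&\gap^2\le r^2+v^2\sum_{j:\,d_j>0}s_j^2, &&\gap\le r+\bar sv+vs_2d_2/\varrho\quad\text{if } d_1=0. \label{eq:up}
\end{align}
If $\xi=u$ and $v\ge0$, then $r=-10$ and
\begin{equation}\label{eq:corner}
\gap=\min\{10,\ 1+9v/\varrho\}.
\end{equation}

\begin{lemma}\label{lem:sweep}
For each $\gamma\in(0,G^{-2}]$ there are $s$, $u$ and $V\in[1/2,\,0.168/\sigma]$ with the following property. Put $\Gamma=G/V$ and $\omega=0.9/V$, and assume
\begin{equation}\label{eq:condA}
2.5\,\sigma\,\Gamma^{-1/\theta}>\ez^2 .
\end{equation}
Suppose PDLP restarts at $(\xi,v)=(0,0)$ with weight $\omega$, at a check with $k>t^\star$. Then four epochs later it restarts at $(u,0)$ with weight $\omega$, again at a check. Every iterate and average in between violates the row of \eqref{eq:instance} by at least $\sigma^4/12$.
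\end{lemma}

\begin{proof}
We first choose the data so that the first two epochs follow a prescribed path. We then verify PDLP's decisions in each epoch. All four epochs have length at most $t^\star$, so (iii) never applies.

\emph{Path of the first epoch.} From $(r_0,v_0)=(1,0)$, iteration \eqref{eq:step} gives
\[
(r_1,v_1)=(1,1),\qquad (r_2,v_2)=(\tfrac12+\gamma,\ 1+2\gamma).
\]
Given $\lambda\in[\sigma^2,1/8]$, define $u_1$ by $s_1u_1=1-\lambda-(2+2\gamma)\sigma^2$. Then $1<u_1<(2+2\gamma)s_1$. So $\xi_1$ reaches its bound in the third iteration, and $(r_3,v_3)=(\lambda,\frac12+\gamma+2\lambda)$. The other upper bounds will not be reached in this epoch. Hence, for $3\le t<T$,
\begin{equation}\label{eq:rec}
r_{t+1}=r_t-\sigma^2v_t,\qquad v_{t+1}=(1-\sigma^2)v_t+r_{t+1}.
\end{equation}
Define $V=v_T$, $h=\sigma^2V$ and $m=r_T/h$.

As long as $r_t$ is positive, $v_t$ is positive, $r_t$ decreases, and $v_t\le0.751+(t-3)/8$. If $r_t$ stays positive until time $T$, this gives $\sigma V\le0.168$ and $h\le0.012$. For $\lambda=1/8$ and $n=T-3$, induction gives
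\[
r_t\ge\tfrac18-\sigma^2\big(0.751n+n^2/16\big)\qquad(3\le t\le T).
\]
The right side is $1/8$ if $T=3$. If $T>3$ it is at least $0.0136$, while $h\le0.0034$. In both cases $m\ge4$.

Now decrease $\lambda$. Positivity of the $r_t$ can fail only after $m$ has reached zero, since $r_T$ is the smallest of them. While $m\ge1$, backward induction in \eqref{eq:rec} gives $r_t\ge\sigma^2v_t$ and $v_t\le v_{t+1}$, so $V\ge1/2$. It follows that $m\le2\lambda/\sigma^2$. Thus there is an interval of values $\lambda\in[\sigma^2,1/8]$ on which $m$ stays in $[2.5,3.5]$, takes both end values, and all the bounds above hold.

\emph{Path of the second epoch.} Reset the time index, so that $(r_0,v_0)=(mh,V)$. Then
\[
r_1=(m-1)h,\qquad r_2=(m-2)(1-\sigma^2)h .
\]
Put $e=T\sigma^2/8$, so that $e\le\min\{0.006,\,0.16\sigma\}$. Define $u_2$ by requiring that $\xi_2=u_2$ in the third iteration give $r_3=eh$. We confirm below that this bound is reached at that iteration. Afterwards, $r_{t+1}=r_t-\bar s^2v_t$. Summing \eqref{eq:step} gives
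\begin{equation}\label{eq:sum}
v_t=V-r_0+r_t+\sum_{i=1}^tr_i .
\end{equation}
By induction, $V-h\le v_t\le V+2h$ for all $t\le T$, and $0.48eh\le r_t\le eh$ for $3\le t\le T$. Therefore
\[
v_T-V=r_2-h+E,\qquad\text{where}\quad 0<E\le Teh\le0.205h .
\]
This quantity is below $-0.29h$ when $m=2.5$ and positive when $m=3.5$.

The displacement $\Delta_\xi$ over these $T$ iterations is at most $4\sigma V$, so $\Delta_\xi\Gamma^{-1/\theta}<0.001h$. By continuity we can fix $\lambda$ so that
\begin{equation}\label{eq:cancel}
V-v_T=\Delta_\xi\,\Gamma^{-1/\theta}.
\end{equation}
For this choice, \eqref{eq:sum} yields
\[
0.79h\le r_2<h,\qquad 2.79\le m\le3.02,\qquad V<v_1,v_2\le1.02V,\qquad v_t\ge V-0.21h .
\]
Since $r_2-\sigma^2v_2<0<eh<r_2-\bar s^2v_2$, the variable $\xi_2$ does reach its bound in the third iteration, and not earlier. Moreover, $2.78\sigma V\le\Delta_\xi\le3.1\sigma V<1$.

These paths depend on $s_3$ and $s_4$ only through $\bar s$. We now set
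\[
s_4=2\Gamma^{-1/\theta}\le2V^2/G^2\le3\cdot10^{-6}\sigma^6 .
\]
We choose $u_4\le(K+2)s_4G$ below, and $s^\T u=11$ then determines $u_3$.

\emph{Decisions in the first epoch.} The reference is $1$. Checks before time $T$ can occur only at $t=1$ and $t=2$. By \eqref{eq:low} and \eqref{eq:up}, the candidate's gap is at least $1$ at $t=1$ and lies in $[0.5,0.87]$ at $t=2$. Neither (i) nor (ii) applies.

At time $T$, the iterate has $\varrho\ge V$ and $s_2d_2\le mh$. By \eqref{eq:up}, its gap is at most
\[
(2m+\tfrac14)h\le6.3h\le\min\{0.08,\ 1.06\sigma\}.
\]
The average has $r\ge1.5/T\ge1.17\sigma$, so its gap is larger. PDLP restarts at the iterate by (i). The weight is unchanged, because $\Delta_\xi\ge u_1>1$.

\emph{Decisions in the second epoch.} The reference lies in $[2.79h,6.3h]$. At $t=1$ we have $\varrho\le1.01\sigma V\le d_2$, so the gap is at least $s_2V\ge0.99\sigma V>6.3h$. At $t=2$, both gaps are at least $r_2>0.63h$. The iterate has $\varrho\ge2\sigma V$ and $s_2d_2<h$, so by \eqref{eq:up} its gap is at most $1.26h+0.51\sigma V\le0.67\sigma V$. Again neither (i) nor (ii) applies.

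At time $T$, the squared gap of the iterate is at most $(e^2+\frac1{16})h^2$, which is less than $(0.279h)^2$. The average has $r\ge2.58h/T\ge2\sigma h$ and $v\ge(1-0.21\sigma^2)V$. By \eqref{eq:low} with $j=3$, its squared gap is at least
\[
\big(4\sigma^2+\tfrac1{16}(1-\sigma^2)\big)h^2>\big(e^2+\tfrac1{16}\big)h^2 .
\]
PDLP restarts at the iterate by (i). By \eqref{eq:condA} and \eqref{eq:cancel}, both $\Delta_\xi$ and $\omega\Delta_v$ lie in $(\ez^2,1)$. The weight therefore becomes $\omega/\Gamma$, and $v$ becomes
\[
\Gamma v_T=G-\Delta_\xi\Gamma^{1-1/\theta},
\]
which is within $10^{-5}$ of $G$.

\emph{The third epoch.} Initially $s_3^2v>10.05$ and $s_3d_3<10.001$. The first iteration therefore takes $\xi_3$ to its bound, and from then on $r=-10+s_4d_4$. The point has passed from one side of the feasible set to the other. After $t<t^\star$ iterations from the start of this epoch,
\begin{equation}\label{eq:drift}
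|v-(G-10(t+1))|\le0.001 .
\end{equation}
Let $W$ be the value of $v$ at $t=K$. By continuity, we can choose $u_4$ so that at this time
\begin{equation}\label{eq:room}
d_4=\tfrac12s_4W=W\,\Gamma^{-1/\theta}.
\end{equation}
The radius in the reference is at most $1$, so by \eqref{eq:low} the reference exceeds $1000$.

The first check is at $t=K$. There, both the iterate and the average satisfy $9.9\le\bar s\varrho\le10.1$, $v\ge0.99G>\varrho$ and $d_4\le Ks_4G$. Only $\xi_4$ and $v$ contribute to their gaps, and
\[
(10-s_4d_4)\sqrt{1-d_4^2/\varrho^2}+s_4vd_4/\varrho\ \le\ \gap\ \le\ 10+s_4vd_4/\varrho .
\]
The bounds just listed give $s_4d_4+10d_4^2/\varrho^2\le0.1\,s_4vd_4/\varrho$. Hence $\gap-10$ is between $0.9$ and $1$ times $s_4vd_4/\varrho$.

If $K=1$, the iterate and the average coincide. If $K\ge2$, the average has a larger $v$, a smaller $\varrho$, and at least twice the $d_4$ of the iterate, so its gap is larger. In both cases PDLP restarts at the iterate by (i). The weight is unchanged, because $\Delta_\xi>1$.

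\emph{The fourth epoch.} By the last estimate, the reference lies in $(10,\,10+1/G)$. By \eqref{eq:room}, we have $\xi=u$ from the first iteration on. By \eqref{eq:corner}, the gaps of the iterate and of the average are nonincreasing, so (ii) does not apply.

By \eqref{eq:drift} and \eqref{eq:step}, $v$ falls to within $0.001$ of $5$ and then to exactly $0$. It reaches $0$ at a check, $t^\star$ iterations after the start of the third epoch. Before then both gaps are at least $1+44/G$, so (i) does not apply. At $v=0$ the iterate has gap $1$ and the average has a larger gap. PDLP restarts at $(u,0)$ by (i).

Here $\Delta_v=W$ and $\Delta_\xi=W\Gamma^{-1/\theta}$. Both $\Delta_\xi$ and $(\omega/\Gamma)\Delta_v=0.9W/G$ lie in $(\ez^2,1)$. So the weight is multiplied by $\Gamma$ and returns to $\omega$.

Finally, the iterates of the first two epochs have $r\ge0.48eh\ge\sigma^4/12$. Those of the last two have $s^\T\xi\ge10.9$. The averages within each epoch inherit these bounds.
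\end{proof}

Lemma~\ref{lem:sweep} needs a large iteration counter, but polishing starts with $k=0$. We use $\gamma$ to get through the early restarts forced by (iii).

\begin{lemma}\label{lem:start}
There are $\gamma\in(0,G^{-2}]$ and $\Gamma_0\in[12KG,30KG]$ such that the following holds for the data of Lemma~\ref{lem:sweep}. Assume
\begin{equation}\label{eq:condB}
0.7\,\omega\,\Gamma_0^{1-1/\theta}>\ez^2 .
\end{equation}
Start PDLP at $(0,0)$ with $k=0$ and weight $\omega\Gamma_0$. Then it restarts at $(u,0)$ with weight $\omega$, at a check with $k>t^\star$. Until then, every iterate and average violates the row of \eqref{eq:instance} by at least $1/2$.
\end{lemma}

\begin{proof}
The first restart has $\Delta_\xi=0$. The second has $\Delta_\xi=\|s\|$ and $\Delta_v=2\gamma$. Put $\Gamma_0=(\|s\|/(2\gamma))^\theta$, and suppose for now that it lies in the stated range. This implies $\gamma\le G^{-2}$. We have
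\[
\omega\Gamma_0\Delta_v=\omega\|s\|\Gamma_0^{1-1/\theta}\in(\ez^2,1).
\]
So the weight becomes $\omega$, and $v$ becomes $G_0=(1+2\gamma)\Gamma_0$.

The third iteration takes $\xi$ to $u$. A restart follows at a time $k_0\in\{3,4\}$ that depends only on $K$, and it has $\Delta_\xi>1$. Later restarts have $\Delta_\xi=0$ while $v\ge0$. The weight thus remains $\omega$.

As long as $v\ge\varrho$, all gaps and references equal $10$ by \eqref{eq:corner}. Restarts then occur only by (iii), at the times $k_i=2^ik_0$, and the tie selects the average. An epoch of length $t$ lowers $v$ by $5(t+1)$. After the restart at $k_N$, therefore,
\[
v=G_0-\gamma-5k_N-5N-5.5 .
\]
Take the least $N$ with $k_N\ge KG$. Choose an integer $L\in[0.8k_N,0.9k_N]$ such that $K$ divides $k_N+L$. By continuity, choose $\gamma$ so that the displayed value is $10L-5$. Then $13k_N\le G_0\le15k_N$, which places $\Gamma_0$ in the stated range. Up to time $k_N$ we have $v\ge5k_N\ge\varrho$, as required.

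The next epoch reaches $v=0$ at a check, after $L<k_N$ iterations. Before that, both gaps are nonincreasing and greater than $1$, so there is no restart. At $v=0$, the iterate has gap $1$ and (i) applies. The first two iterates have $r\ge1/2$, and all later ones have $\xi=u$.
\end{proof}

\begin{theorem}\label{thm:cycle}
Let $\alpha\in[0.8,1)$, $K\ge1$ and $\theta\in(0,1/2]$, and let $\ez$ be sufficiently small. There is a feasible system with two constraints and four bounded variables, and an initial weight, with the following property. Apply PDLP's preconditioning, and start polishing at the lower corner of the box with $y=0$. Then the iterates and weights are eventually periodic, and the violations of all iterates and averages are bounded away from zero. Moreover:
\begin{itemize}
\item[(a)] The defaults $\theta=1/2$ and $\ez=10^{-10}$ are admissible for every $K\le64$. The violation then never falls below $100$.
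\item[(b)] For sufficiently small $\ez$, the violation stays bounded away from zero on a nonempty open set of matrices, bounds and initial weights. The defaults are admissible here when $K=1$.
\end{itemize}
\end{theorem}

\begin{proof}
We first realize \eqref{eq:instance} as a preconditioned problem. Consider
\[
A=\begin{pmatrix}1&a_2&a_3&a_4\\ \tau&1&1&1\end{pmatrix},\qquad a_j,\tau\in[0,1],\qquad S=1+a_2+a_3+a_4 .
\]
Every row and column has largest entry $1$, so Ruiz scaling \cite{ruiz} does nothing. Pock--Chambolle scaling \cite{pock} then divides each entry by the square roots of its row sum and its column sum. The result has norm at most $1$. It maps the vector of square roots of column sums to the vector of square roots of row sums, so its norm is exactly $1$. Thus $\eta=\alpha$.

The first scaled row equals $s^\T/\alpha$ provided that
\[
a_j^2=(s_j/\alpha)^2S(1+a_j)\quad(j=2,3,4),\qquad 1+\tau=\frac{\alpha^2}{s_1^2S}.
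\]
For $S\in[1,1.25]$, the positive roots $a_j$ sum to less than $0.2$. By continuity, some $S$ in this interval satisfies $S=1+a_2+a_3+a_4$. Since $1+s_2\le S\le1.25$, we have $1/2\le s_1^2S\le0.625$, and so $\tau\in[0,1]$.

Give the second row only a lower bound, so negative that it is slack on $2\cX-\cX$. Its multiplier stays at zero and does not affect any gap. The system is feasible, since $s^\T\xi$ ranges over $[0,11]$.

Conditions \eqref{eq:condA} and \eqref{eq:condB} hold for small $\ez$, because their left sides do not depend on it. Lemma~\ref{lem:start} brings the run to $(u,0)$. Lemma~\ref{lem:sweep} and its reflection then apply alternately forever. In the original units, the violation is always at least $\sigma^4/(12\ez)$.

For (a), note that $\sigma\ge1/50$ and $\Gamma\le324\sigma^{-4}$. The left side of \eqref{eq:condA} is therefore at least
\[
2.5\sigma^9/324^2>1.2\cdot10^{-20}.
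\]
Also $\omega>0.1$ and $\Gamma_0<2\cdot10^{12}$, so the left side of \eqref{eq:condB} exceeds $10^{-14}$. Finally, $\sigma^4/(12\ez)>100$.

For (b), assume in addition that
\begin{equation}\label{eq:condC}
2.5\,\sigma\,\Gamma^{-1-1/\theta}>\ez^2 .
\end{equation}
For $K=1$ and $\theta=1/2$, the left side exceeds $10^{-19}$. Reduce the value of $d_4$ in \eqref{eq:room} by one tenth. All restart decisions remain the same. The update at the end of the fourth epoch occurs at $v=0$, so it changes only the weight.

Let $Y=\omega W/\Gamma$, where $\omega$ is the weight at the start of a passage through the four epochs. If $Y<1$, the passage multiplies $Y$ by $0.9^{-\theta}\in(1,1.06)$. If $Y\ge1$, the last update is skipped and $Y$ is divided by $\Gamma$. Thus $Y$ stays in $[1/\Gamma,1.06]$. By \eqref{eq:condC}, the update after the second epoch takes place throughout this range, with room to spare. So the passages continue forever.

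Now perturb the data. Each passage starts exactly at a corner with $v=0$, so errors in $(\xi,v)$ do not accumulate. We need only consider three finite computations: the initial phase and one passage in each direction. The preconditioner, the iterates and the gaps are continuous in the data. The comparisons we used are strict, with three exceptions:
\begin{itemize}
\item The gaps at a corner are nonincreasing. This holds for all nearby data.
\item The gaps tie at the restarts by (iii) in Lemma~\ref{lem:start}. The tie persists, since both gaps equal the slack in the row's lower bound.
\item Test (i) holds with equality at the end of Lemma~\ref{lem:start}. It holds strictly when, at $\xi=u$, this slack exceeds ten times the violation of the row's upper bound.
\end{itemize}
The nearby data that meet the last condition form a nonempty open set.
\end{proof}

\begin{corollary}\label{cor:linear}
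In the setting of Theorem~\ref{thm:cycle}, fix $\epsilon$ below its bound on the violation; in case (a), $\epsilon=10^{-8}$ is allowed. For some $\nu>0$ there are instances of size $R\to\infty$, all with the same matrix and the same default initial weight, on which PDLP with polishing needs $\Omega(R)$ iterations.
\end{corollary}

\begin{proof}
Work in the preconditioned coordinates. Translate the box by $M\mathbf 1$ and shift the row bounds to match. Let $c$ be $\kappa$ times the first row, with $\kappa$ chosen so that $\|c\|/\|b\|$ equals the initial weight of Theorem~\ref{thm:cycle}. As $M\to\infty$, we have $\kappa=\Theta(M)$. The vector $(\kappa,0)$ is dual optimal and the optimal value is $\Theta(M^2)$, so the instance has size $R=\Theta(M)$.

The main run starts at the lower corner and stays there while $y_1\le\kappa$. Its weight does not change, because $\Delta_x=0$. Each iteration raises $y_1$ by at most a constant, so this lasts $\Omega(R)$ iterations. Every polishing attempt in this period is a translate of the run in Theorem~\ref{thm:cycle}, and fails.
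\end{proof}

\section{Conclusion}

The dual reset in the analysis of \cite{pdlp} is essential to its guarantee. With a fixed step size and a fixed weight, omitting the reset reduces the worst-case benefit of polishing from exponential to quadratic. With weight updates, a polishing run need not reach feasibility at all. Both effects come from the dual iterate that is kept at restarts. Resetting it costs no matrix-vector products, and it makes the primal polishing iterates independent of the weight.

The effect of PDLP's adaptive step size remains open. It grows while the primal iterate is at rest, which would shorten the stalls in our examples. We do not know whether it yields a bound that depends only on the matrix.

\begin{thebibliography}{99}

\bibitem{pdlp} D. Applegate, M. D\'iaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. PDLP: A practical first-order method for large-scale linear programming. arXiv:2501.07018, 2025.

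\bibitem{neurips} D. Applegate, M. D\'iaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. \emph{Advances in Neural Information Processing Systems}, 34:20243--20257, 2021.

\bibitem{restarts} D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Mathematical Programming}, 201:133--184, 2023.

\bibitem{astrom} K. J. {\AA}str\"om and L. Rundqwist. Integrator windup and how to avoid it. In \emph{American Control Conference}, 1989.

\bibitem{cp} A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal--dual algorithm. \emph{Mathematical Programming}, 159:253--287, 2016.

\bibitem{deza} A. Deza, S. S. Dey, and P. Van Hentenryck. Distributed linear programming on GPU clusters at extreme scale. arXiv:2609.09108, 2026.

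\bibitem{fercoq} O. Fercoq. Monitoring the convergence speed of PDHG to find better primal and dual step sizes. arXiv:2403.19202, 2024.

\bibitem{goldstein} T. Goldstein, M. Li, and X. Yuan. Adaptive primal-dual splitting methods for statistical learning and image processing. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{hinder} O. Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. \emph{Operations Research Letters}, 57:107199, 2024.

\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{kang} S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.

\bibitem{papc} S. Kudria, J. Luo, and X. Luo. PAPC-LP: A predictor--corrector method for large-scale linear programming. arXiv:2612.38892, 2026.

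\bibitem{cupdlpx} H. Lu, Z. Peng, and J. Yang. cuPDLPx: A further enhanced GPU-based first-order solver for linear programming. arXiv:2507.14051, 2025.

\bibitem{geometry} H. Lu and J. Yang. On the geometry and refined rate of primal--dual hybrid gradient for linear programming. \emph{Mathematical Programming}, 212:349--387, 2025.

\bibitem{pock} T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In \emph{International Conference on Computer Vision}, pages 1762--1769, 2011.

\bibitem{ruiz} D. Ruiz. A scaling algorithm to equilibrate both rows and columns norms in matrices. Technical report, 2001.

\end{thebibliography}
\end{document}
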